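\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dI}{\mathbb{I}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dV}{\mathbb{V}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\veps}{\varepsilon}
\newcommand{\liml}{\overset{\mathcal{L}}{\longrightarrow}}
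\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Testing for residual correlation with growing orders]
{Testing for residual correlation in the autoregressive process with growing orders and arbitrary roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the test for correlation of order $q$ in the residuals of an autoregression of order $p$ fitted to $n$ observations. We approximate the whole power function of the Breusch-Godfrey test by a noncentral chi-square probability. The error bound holds in finite samples, for all coefficients under the null and under the alternative, and it is polynomial in $p$ and $q$. For fixed $q$, it vanishes when $p=o(\sqrt n)$ if the roots stay away from the unit circle, a condition that we show to be sharp, and when $p^4\log^2n=o(n)$ whatever the roots. In these regimes and for Gaussian noise, the test is consistent against a sequence of alternatives as soon as some test is. We also extend Pro\"ia's chi-square theorem to growing $p$, arbitrary roots and local alternatives, and we identify the set of pathological cases that it leaves out.
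\end{abstract}

\maketitle

\section{Introduction}

The test of Durbin and Watson \cite{DW} is not valid when lagged values of the response are among the regressors. Substitutes were designed in the 1970s by Durbin \cite{Durbin}, Box and Pierce \cite{BoxPierce}, Breusch \cite{Breusch} and Godfrey \cite{Godfrey}. Building on \cite{BercuProia} and \cite{Proia13}, Pro\"ia \cite{Proia} studied the model
\begin{equation}\label{Mod}
\cA(L)Y=Z,\qquad \cB(L)Z=V,
\end{equation}
where $L$ is the lag operator, $V$ is a white noise, $\cA(z)=1-\theta_1z-\dots-\theta_pz^p$ and $\cB(z)=1-\rho_1z-\dots-\rho_qz^q$. His main result, Theorem 5.1, concerns a quadratic form $\wh T_n$ in the least squares estimator of $\rho$. It states that $\wh T_n$ converges in law to $\chi^2_q$ under $\cH_0:\rho=0$ and diverges under $\cH_1:\rho\neq0$. The orders and the coefficients are fixed, $\cA$ and $\cB$ are causal, $\theta_p\ne0$, and a set $\Omega^*$ of pathological parameters is excluded. The description of $\Omega^*$ is left open there.

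Parts of this picture are known in greater generality. Shin and Lee \cite{ShinLee} treat portmanteau tests with unit roots. The closest result to ours is due to Nielsen \cite[Theorems 2.3 and 2.7]{Nielsen}, who shows that the likelihood ratio and Breusch-Godfrey statistics are asymptotically chi-square wherever the roots lie, for fixed orders and a fixed parameter satisfying the null. Uniformity in the parameter has been studied for related inference problems, at fixed order and with a restricted structure of roots near unity, in \cite{Mikusheva}, \cite{MOPM} and \cite{Holberg}. Growing orders have been considered for stationary or once integrated series: $o(n^{1/3})$ lags by Berk \cite{Berk}, $o(n^{1/2})$ lags by Chang and Park \cite{ChangPark}, and a growing number of restrictions by Hong \cite{Hong} and by Gupta and Seo \cite{GuptaSeo}. The finite-sample bounds of Sarkar and Rakhlin \cite{Sarkar} allow unit and explosive roots, but they concern estimation and their constants depend on the system.

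In this paper we remove the restrictions on the roots, on the alternative and on the constancy of the orders simultaneously. For the Breusch-Godfrey statistic $\wt T_n$ and an explicit noncentrality $\lambda$, Theorem \ref{ThmMain} implies that
\begin{equation*}
\sup_{\theta\in\dR^p,\ \rho\in\dR^q}\big|\dP(\wt T_n>z)-\dP(\chi^2_q(\lambda)>z)\big|\le C\Big(1+\frac zq\Big)\bigg(\frac{q\,(p+q)^4\log^2n}{n}\bigg)^{1/8},
\end{equation*}
where $C$ only depends on the kurtosis of the noise. The bound is smaller when few roots are near the unit circle. Section \ref{SecProc} introduces an all-pass filter that defines $\lambda$, and Section \ref{SecProj} contains the estimates on which everything rests. Section \ref{SecRho} deals with the estimator of $\rho$ and with $\Omega^*$. Section \ref{SecTest} gives the main theorem, its consequence for $\wh T_n$ and three sharpness results. The proofs are gathered in the Appendix.

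Several of our tools are classical. Correlating forward and backward residuals goes back to Quenouille \cite{Quenouille}. We use the log-determinant recursion of Lai and Wei \cite{LaiWei}, the Takenaka-Malmquist basis \cite{Ninness}, a Littlewood-Offord argument, and the combination of the methods of Lindeberg and Stein found in \cite{NPR}. Two further steps make the bounds uniform: a time reversal that requires no stationarity, and an interpolation argument that removes any number of explosive roots.

\smallskip

\noindent\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $A'$ for a transpose and $\Pi_H$ for the orthogonal projection onto $H$. On $\dR^n$, $(Lx)_t=x_{t-1}$ with $x_0=0$, and $F=L'$. For a power series $f$, $\|f\|_1$ and $\|f\|_2$ are the norms of its sequence of coefficients and $\|f\|_\infty$ is its supremum on the unit disc. Recall that $\|f(L)\|\le\|f\|_\infty$. The law $\chi^2_q(\lambda)$ is that of $\|\cN+a\|^2$, where $\cN\sim\cN(0,I_q)$ and $\|a\|^2=\lambda$.

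\section{On the structure of the process}\label{SecProc}

Let $p,q\ge1$, $n\ge2$ and $N=p+q$. As in \cite{Proia}, the initial values are zero, so that \eqref{Mod} holds in $\dR^n$. We take the white noise assumption to mean that the $V_t$ are independent, with
\[
\dE[V_t]=0,\qquad \dE[V_t^2]=\sigma^2>0,\qquad \dE[V_t^4]\le\tau^4 .
\]
They may have atoms. Nothing is assumed on $\theta\in\dR^p$ and $\rho\in\dR^q$. Write
\[
\cC(z)=\cA(z)\cB(z)=\prod_{i=1}^N(1-\mu_iz),\qquad \frac1{\cC(z)}=\sum_{k\ge0}\psi_kz^k,
\]
so that $\cC(L)Y=V$. We call the $\mu_i$, some of which may be zero, the roots of the model.

Fix $0<\veps<1$. Throughout, $c,C,C_0,\dots$ are positive constants depending only on $\veps$ and $\tau/\sigma$. Let $d$ be the number of indices $i$ such that $1-\veps<|\mu_i|<1+\veps$, let $\kappa=\|\cC\|_\infty\sum_{k<n}|\psi_k|\ge1$, and set
\begin{equation}\label{Delta}
D=N\big(1+\min\{d\log n,\ \log\kappa\}\big),\qquad \delta=D\sqrt{q/n}.
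\end{equation}
Our errors are measured by $\delta$. For fixed $q$, it tends to zero in each of the following cases:
\begin{itemize}
\item $p=o(\sqrt n)$, if $d=0$ or if $\kappa$ is bounded;
\item $p=o(\sqrt n/\log n)$, if $d$ is bounded or if $\kappa$ is polynomial in $n$, as for the seasonal model $\cC(z)=1-z^p$;
\item $p=o(n^{1/4}/\sqrt{\log n})$, with no condition on the roots.
\end{itemize}

The distance to the null is read on the all-pass filter
\begin{equation}\label{Phi}
\varphi(z)=\prod_{|\mu_i|<1}\frac{z-\mu_i}{1-\mu_iz}=\sum_{k\ge0}b_kz^k .
\end{equation}
We define
\begin{equation}\label{Lambda}
b=(b_0,\dots,b_{q-1})',\qquad \lambda=n\|b\|^2 .
\end{equation}
For $0\le i,j<q$, let also $f_j(z)=\sum_{k\ge1}b_{j+k}z^k$ and $\Gamma_{ij}=\sum_{k\ge1}b_{i+k}b_{j+k}$.

\begin{lem}\label{LemAlg}
We have $\|\varphi\|_\infty=1$ and $\sum_kkb_k^2\le N$, and $\lambda=0$ if and only if $\deg\cC\le p$. The matrix $I_q-\Gamma$ is positive semidefinite, with trace at most $q\|b\|^2$. If $q\|b\|^2\le1/2$, then $\|f_j\|_\infty\le2$, each $\cC f_j$ is a polynomial of degree at most $N$ vanishing at $0$, and
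\[
\cA^\circ=\cC\Big(1+\sum_{j<q}\gamma_jf_j\Big),\qquad\text{where }\gamma=-\Gamma^{-1}b,
\]
is a polynomial of degree at most $p$ with $\cA^\circ(0)=1$.
\end{lem}
\begin{proof}
Given in the Appendix.
\end{proof}

Thus $\lambda$ vanishes exactly when $Y$ is an AR($p$) process driven by $V$. If $\theta_p\neq0$, this is $\cH_0$. For a causal model with $q=1$, we simply have $\lambda=n\theta_p^2\rho^2$.

\section{On the behavior of the least squares projections}\label{SecProj}

Let $\Pi_0$, $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto
\begin{gather*}
H_0=\spn(LY,\dots,L^pY),\qquad H_1=\spn(LY,\dots,L^NY),\\
H_2=\spn(Y,LY,\dots,L^pY).
\end{gather*}
Let $W$ be the matrix with columns $W_j=F^j\varphi(L)V$, $0\le j<q$. For a stationary process, these would be backward innovations, uncorrelated with the variables generating $H_2$. The next result shows that this orthogonality, and that of $V$ to $H_1$, nearly hold in the sample whatever the roots.

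\begin{prop}\label{PropProj}
If $\delta\le c$, there is an event $\cE$ with $\dP(\cE)\ge1-C\delta^2$ such that
\[
\dE\big[\|\Pi_1V\|^2\,\dI_\cE\big]\le C\sigma^2D,\qquad \dE\big[\|\Pi_2W\|_F^2\,\dI_\cE\big]\le C\sigma^2qD .
\]
\end{prop}
\begin{proof}
Given in the Appendix.
\end{proof}

We now introduce the residual vector and the statistic
\begin{equation}\label{Stat}
\wt Z=(I-\Pi_0)Y,\qquad \wt T_n=n\,\frac{\|(\Pi_1-\Pi_0)Y\|^2}{\|\wt Z\|^2},
\end{equation}
with $0/0=0$. This statistic is classical. When the last fitted coefficient is nonzero, $H_1$ is spanned by $H_0$ and $L\wt Z,\dots,L^q\wt Z$, so $\wt T_n$ is the $nR^2$ of the Breusch-Godfrey regression. Let $U$ be the matrix with columns $f_j(L)V$, $0\le j<q$, and put
\[
\xi=\frac{U'V}{\sigma^2\sqrt n},\qquad \zeta=\xi-\sqrt n\,b,\qquad G=\frac{U'(I-\Pi_0)U}{\sigma^2n},\qquad M=\delta^{-1/4}.
\]

\begin{prop}\label{PropExp}
If $\delta\le c$, the following holds with probability at least $1-C/M$.
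\begin{enumerate}
\item[(i)] If $\lambda>16Mq$, then $\wt T_n>Mq$.
\item[(ii)] If $\lambda\le16Mq$, the columns of $(I-\Pi_0)U$ form a basis of the orthogonal complement of $H_0$ in $H_1$, and each of the following is at most $C/M$:
\[
\big|\wt T_n^{1/2}-\|\zeta\|\big|,\quad \Big\|\frac{U'\wt Z}{\sigma^2\sqrt n}-\zeta\Big\|,\quad \|G-I_q\|,\quad \frac{\|\Pi_0U\|}{\sigma\sqrt n},\quad \frac{\|\wt Z-V\|}{\sigma\sqrt n}.
\]
\end{enumerate}
\end{prop}
\begin{proof}
Given in the Appendix.
\end{proof}

\begin{prop}\label{PropGauss}
Assume that $\delta\le c$ and $\lambda\le16Mq$. If $h:\dR^q\to\dR$ has continuous derivatives of orders $1$ to $3$ with operator norms at most $c_h$, then
\[
\big|\dE[h(\xi)]-\dE[h(\cN)]\big|\le Cc_h\delta .
\]
\end{prop}
\begin{proof}
Given in the Appendix.
\end{proof}

\section{On the behavior of the serial correlation estimator}\label{SecRho}

We recall the estimators of \cite{Proia}. With $X=(LY,\dots,L^pY)$, they are
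\begin{gather*}
\wh\theta_n=(X'X+S)^{-1}X'Y,\qquad \wh Z=Y-X\wh\theta_n,\\
\wh\rho_n=(\wh\Psi'\wh\Psi+J)^{-1}\wh\Psi'\wh Z,\qquad \wh\Psi=(L\wh Z,\dots,L^q\wh Z),
\end{gather*}
where the positive definite matrices $S$ and $J$ guarantee that the inverses exist. We also allow $S=J=0$. A sequence of models, in which $p$, $\theta$ and $\rho$ may depend on $n$, is called \emph{regular} if $q$, $\sigma$ and $\tau$ are fixed,
\[
\delta\to0,\qquad \lambda=O(1),\qquad \liminf_{n\to\infty}|b_q|>0,
\]
and either $S=J=0$, or $p$, $S$, $J$ are fixed and $(\theta,\rho)$ is bounded. Under $\cH_0$, $|b_q|$ is the product of the moduli of those among the $p$ roots coming from $\cA$ that lie in the open unit disc. In particular, every fixed $\theta\in\dR^p$ with $\theta_p\neq0$ gives a regular sequence under $\cH_0$. Let $\sH$ be the Hankel matrix $(b_{j+k-1})_{1\le j,k\le q}$.

\begin{thm}\label{ThmRho}
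Along any regular sequence, $\sH$ and $\sH^{-1}$ are eventually bounded and
\[
\sqrt n\,\big(\sH^{-1}\wh\rho_n+b\big)\liml\cN(0,I_q).
\]
\end{thm}
\begin{proof}
Given in the Appendix.
\end{proof}

For a fixed causal $\theta$ under $\cH_0$, we recover Theorem 4.2 of \cite{Proia}, whose limiting covariance is therefore $\Sigma^0_\rho=\sH^2$. In that case $\sH$ vanishes above its antidiagonal and $|b_q|=|\theta_p|$, whence
\begin{equation}\label{Det}
\det\Sigma_\rho^0=\theta_p^{\,2q}.
\end{equation}

We turn to $\Omega^*$, in the setting of \cite{Proia}: the model is fixed and causal, the noise is identically distributed, and $\theta_p\ne0$. Consider the stationary version of $(Y_t)$, its partial autocorrelations $(\pi_k)$, and the error $Z^*_t$ of the best linear prediction of $Y_t$ from $Y_{t-1},\dots,Y_{t-p}$. The matrix $\Xi_q$ of \cite{Proia} is the covariance matrix of $(Z^*_{t-1},\dots,Z^*_{t-q})$, and the limit $\rho^*$ of $\wh\rho_n$ is the regression coefficient of $Z_t^*$ on this vector. The set $\Omega^*$ consists of the parameters for which $\Sigma^0_\rho$ or $\Xi_q$ is singular, or $\rho^*=0$ although $\rho\ne0$.

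\begin{prop}\label{PropOmega}
Let $r$ be the largest $k\le p$ such that $\pi_k\neq0$, with $r=0$ if there is none. Then $\Sigma_\rho^0$ and $\Xi_q$ are always invertible, and
\[
\Omega^*=\big\{(\theta,\rho):\ \rho\ne0,\ \pi_{r+1}=\dots=\pi_{r+q}=0\big\}.
\]
\end{prop}
\begin{proof}
Given in the Appendix.
\end{proof}

\section{A uniform testing procedure}\label{SecTest}

Here is our main result, with $\delta$, $\lambda$ and $\wt T_n$ as in \eqref{Delta}, \eqref{Lambda} and \eqref{Stat}.

\begin{thm}\label{ThmMain}
For all $n\ge2$, $p,q\ge1$, $\theta\in\dR^p$, $\rho\in\dR^q$ and $z\ge0$,
\[
\big|\dP(\wt T_n>z)-\dP(\chi^2_q(\lambda)>z)\big|\le C\Big(1+\frac zq\Big)\delta^{1/4},
\]
where $C$ depends only on $\veps$ and $\tau/\sigma$. Under $\cH_0$, we have $\lambda=0$ and
\[
\sup_{z\ge0}\big|\dP(\wt T_n>z)-\dP(\chi^2_q>z)\big|\le C\delta^{1/4}.
\]
\end{thm}
\begin{proof}
Given in the Appendix.
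\end{proof}

Suppose that $\cH_0$ is rejected when $\wt T_n$ exceeds the $(1-\alpha)$-quantile of $\chi^2_q$. This quantile is at most $q/\alpha$, so the rejection probability is known at every parameter up to $C\delta^{1/4}/\alpha$. Along any sequence with $\delta\to0$, it tends to $\alpha$ if and only if $\lambda/\sqrt q\to0$, and to $1$ if and only if $\lambda/\sqrt q\to\infty$. In particular, every fixed model that is not an AR($p$) is detected, and there is no pathological set.

The statistic of \cite{Proia} is
\[
\wh T_n=n\,\wh\rho_n^{\,\prime}\bigg(I_q-\frac{\wh P_nS_n^{-1}\wh P_n'}{\|\wh Z\|^2}\bigg)^{-1}\wh\rho_n,
\]
where $S_n=X_+'X_++S$ and $\wh P_n=(\wh Z,\dots,L^{q-1}\wh Z)'X_+$, with $X_+=(Y,\dots,L^{p-1}Y)$.

\begin{thm}\label{ThmProia}
Along any regular sequence, $\wh T_n-\wt T_n\to0$ in probability and
\[
\sup_{z\ge0}\big|\dP(\wh T_n>z)-\dP(\chi^2_q(\lambda)>z)\big|\longrightarrow0 .
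\]
\end{thm}
\begin{proof}
Given in the Appendix.
\end{proof}

This contains the null part of Theorem 5.1 of \cite{Proia}, and extends it to drifting and noncausal $\theta$, growing $p$ and local alternatives. We close with three sharpness results. The first one shows that, even for $d=0$, the condition $p=o(\sqrt n)$ cannot be relaxed to $p\le\beta\sqrt n$ for any $\beta>0$.

\begin{prop}\label{PropSharp}
Let $q$ be fixed, $\rho=0$ and $\cA(z)=(1-2z)^p$, with $p/\sqrt n\to\beta\in(0,\infty)$. Then
\[
\wt T_n\liml\chi_q^2\big(\beta^2(1-4^{-q})/3\big).
\]
\end{prop}
\begin{proof}
Given in the Appendix.
\end{proof}

The second one shows that no test is consistent when $\lambda$ stays bounded. Hence, for Gaussian noise, fixed $q$ and $\delta\to0$, the test based on $\wt T_n$ is consistent along every sequence of alternatives along which some test of level $\alpha$ is.

\begin{prop}\label{PropLower}
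Let the noise be Gaussian and consider any test of level $\alpha$ for all $\theta\in\dR^p$ under $\cH_0$. At any parameter with $q\lambda\le n/64$, it accepts $\cH_0$ with probability at least $\exp(-(4\lambda+1)/(1-\alpha))$.
\end{prop}
\begin{proof}
Given in the Appendix.
\end{proof}

The third one shows that Theorem \ref{ThmMain} is false for $\wh T_n$, so that the passage to $\wt T_n$ is needed to get rid of $\Omega^*$.

\begin{prop}\label{PropBlind}
Let the noise be identically distributed, $\cA(z)=1-\beta z$ and $\cB(z)=1+\beta z+\beta^2z^2$ with $0<|\beta|<1$, and $S>0$. Then $\lambda=n\beta^6$, but $\wh T_n$ is bounded in probability.
\end{prop}
\begin{proof}
Given in the Appendix.
\end{proof}

\section{Concluding remarks}

The level and the power of the test for residual correlation are governed by the single number $\lambda$, uniformly over stable, unit and explosive roots of any multiplicity, and for orders growing like a power of $n$. Some questions are not settled here. The admissible growth of $p$ is sharp for $d=0$, and up to a logarithm for bounded $d$, but a gap between $n^{1/4}$ and $n^{1/2}$ remains when many roots cluster near the unit circle. The example of Proposition \ref{PropSharp} is explosive, so it does not rule out larger orders for causal models. We do not claim that the exponent $1/4$ or the dependence on $q$ is optimal. Finally, our time reversal uses the independence of the noise, and we work with a scalar series started at zero, whereas the pointwise results of \cite{Nielsen} allow vector series, martingale differences, general initial values and deterministic regressors.

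\section*{Technical appendix}
\setcounter{equation}{0}\setcounter{lem}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelem}{A.\arabic{lem}}

By scaling, we take $\sigma=1$. For any deterministic matrix $A$, independence gives
\begin{equation}\label{Var}
\dE[V'AV]=\tr A,\qquad \dV(V'AV)\le C\|A\|_F^2\le Cn\|A\|^2 .
\end{equation}
We often use $q\le N\le D$ and $qD^2/n=\delta^2$.

\bigskip

\noindent\textbf{Proof of Lemma \ref{LemAlg}.} The set of roots is invariant under conjugation, so $\varphi$ is a real Blaschke product, of degree $s\le N$ say. Since $|\varphi|=1$ on the unit circle, $\sum_kb_kb_{k+j}=\dI_{\{j=0\}}$ and
\[
\sum_kkb_k^2=\frac1{2\pi\mathrm i}\oint\frac{\varphi'(z)}{\varphi(z)}\,\mathrm dz=s .
\]
Moreover $b=0$ if and only if at least $q$ roots are zero, that is $\deg\cC\le p$. With $b_k=0$ for $k<0$, we have $(I_q-\Gamma)_{ij}=\sum_{k\le0}b_{i+k}b_{j+k}$, a Gram matrix of trace at most $q\|b\|^2$.

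Let now $q\|b\|^2\le1/2$. Denote by $\cC_s^\#$ and $\cC_s$ the numerator and the denominator in \eqref{Phi}. The identity $z^jf_j=\varphi-\sum_{k\le j}b_kz^k$ gives $\|f_j\|_\infty\le1+\sqrt q\|b\|\le2$. It also shows that $\cC_sf_j$ is a polynomial of degree at most $s$ vanishing at $0$. Hence $1+\sum\gamma_jf_j=\cP/\cC_s$ with $\deg\cP\le s$. On the unit circle,
\[
\cP/\cC_s^\#=\Big(1+\sum_j\gamma_jf_j\Big)\overline\varphi ,
\]
and for $0\le i<q$ the coefficient of $z^{-i}$ on the right is $b_i+(\Gamma\gamma)_i=0$. The left side is analytic on $|z|\ge1$, infinity included. It is therefore $O(z^{-q})$ at infinity, and $\deg\cP\le s-q$. It remains to multiply by $\cC/\cC_s$, which has degree $N-s$. \hfill$\Box$

\bigskip

\noindent\textbf{Proof of Proposition \ref{PropProj}.} Put $R=n^{KN/n}$, where the constant $K\ge16$ is fixed in Lemma \ref{LemExpl} below. As $\delta\le c$, the sample size is large, $N^2/n$ and $N\log n/n$ are small, and $R\le1+\veps$.

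We factorize $\cC=\cC_-\cC_0\,\cC_+$ as follows. If $\log\kappa\le d\log n$, we take $\cC_-=\cC_+=1$. Otherwise $\cC_-$ collects the factors with $|\mu_i|\le1-\veps$ and $\cC_+$ those with $|\mu_i|\ge R$, so that $\deg\cC_0\le d$. We claim that the singular values $s_1\ge\dots\ge s_n$ of $\Lambda_0=\|\cC_0\|_\infty\,\cC_0(L)^{-1}$ satisfy
\begin{equation}\label{Sing}
s_n\ge1,\qquad \sum_{i\le N}\log s_i\le CD .
\end{equation}
The first inequality is clear. In the first case, $s_1\le\kappa$. In the second case, $\|\cC_0\|_\infty\le3^d$, and expanding $1/\cC_0$ gives $s_1\le(3n)^dR^n$. Moreover $\|(I-\mu L)^{-1}\|\le n$ for $|\mu|\le1$, while for $|\nu|<1$ and $x\in\mathbb C^n$,
\begin{equation}\label{Back}
y=F(I-\nu F)^{-1}x\quad\text{satisfies}\quad\|y\|\le n\|x\|,\quad ((L-\nu I)y)_t=x_t\ \ (t>1).
\end{equation}
So, for every $\mu$, $(I-\mu L)^{-1}$ differs from a matrix of norm at most $n$ by a matrix of rank at most one. Hence $s_{d+1}\le(3n)^d$, and the sum in \eqref{Sing} is at most $Nd\log(3n)+dKN\log n$. This proves the claim.

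We need two lemmas. Let
\[
H_-=\{\cC_-(L)^{-1}L\cP(L)V:\ \deg\cP<N\}.
\]

\begin{lem}\label{LemLW}
Let $\Lambda$ be a deterministic lower triangular matrix whose singular values satisfy \eqref{Sing}, let $E$ be a deterministic subspace of dimension at most $2N$, and let $H=E+\Lambda H_-$. There is an event $\cE'$ with $\dP(\cE')\ge1-CN^2/n$ and $\dE[\|\Pi_HV\|^2\dI_{\cE'}]\le CD$.
\end{lem}
\begin{proof}
Write $\cC_-(z)=\prod_{i\le N}(1-\alpha_iz)$ with $|\alpha_i|\le1-\veps$. The Takenaka-Malmquist functions
\[
g_k(z)=z\,\frac{\sqrt{1-|\alpha_k|^2}}{1-\alpha_kz}\prod_{i<k}\frac{z-\overline\alpha_i}{1-\alpha_iz},\qquad 1\le k\le N,
\]
form an orthonormal basis of $\{z\cP/\cC_-:\deg\cP<N\}$ for $\|\cdot\|_2$. We have $\|g_k\|_\infty\le C$, and the derivative of $g_k$ is bounded by $CN$ on the disc. Thus the coefficients of $g_k$ satisfy $\sum_ll|g_{k,l}|^2\le CN$.

Let $X_0$ have for columns an orthonormal basis of $\Lambda^{-1}E$ and the vectors $g_k(L)V/\sqrt n$. Since $\dE\langle L^kV,L^lV\rangle=(n-k)_+\dI_{\{k=l\}}$, each entry of $X_0^*X_0-I$ has mean of modulus at most $CN/n$. Its variance is at most $C/n$, by \eqref{Var} for the quadratic entries. Consequently
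\begin{equation}\label{Gram}
\dE\|X_0^*X_0-I\|_F^2\le CN^2/n .
\end{equation}
This is unchanged if $(g_k)$ is replaced by a real orthonormal basis, which we now do. Then $\dE\|X_0\|^2\le C$, and $\cE'=\{X_0'X_0\succeq I/2\}$ has the required probability.

The columns of $\Lambda X_0$ span $H$, and its row $x_t'$ only depends on $V_1,\dots,V_{t-1}$. Put $G_t=I+\sum_{u\le t}x_ux_u'$ and $m_t=\sum_{u\le t}x_uV_u$. As in \cite{LaiWei},
\begin{align*}
\dE[m_t'G_t^{-1}m_t\mid V_1,\dots,V_{t-1}]&=m_{t-1}'G_t^{-1}m_{t-1}+x_t'G_t^{-1}x_t\\
&\le m_{t-1}'G_{t-1}^{-1}m_{t-1}+\log\frac{\det G_t}{\det G_{t-1}} .
\end{align*}
Summing and using Jensen's inequality,
\[
\dE[m_n'G_n^{-1}m_n]\le\dE\log\det G_n\le\sum_{i\le3N}\log\big(1+s_i^2\,\dE\|X_0\|^2\big)\le CD .
\]
On $\cE'$ we have $G_n-I\succeq I/2$, so $\|\Pi_HV\|^2=m_n'(G_n-I)^{-1}m_n\le3m_n'G_n^{-1}m_n$.
\end{proof}

Let $d_+=\deg\cC_+$ and
\[
E_0=\{x\in\dR^n:\ (\cC(L)x)_t=0\text{ for all }t>\deg\cC\},
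\]
a deterministic space of dimension $\deg\cC\le N$. A polynomial of negative degree is zero.

\begin{lem}\label{LemExpl}
Assume that $N\log n\le cn$. With probability at least $1-CN^2/n$, every vector $w=L^a\cP(L)Y$ with $a\in\{0,1\}$ and $\deg\cP\le N-a$ can be written as
\[
w=(\cC_-\cC_0)(L)^{-1}L^a\cQ(L)V+e+u,
\]
where $\deg\cQ\le\deg\cP-d_+$, $e\in E_0$ and $\|u\|\le\|w\|/n$.
\end{lem}
\begin{proof}
We may suppose that $d_+\ge1$. Let $\nu_1,\dots,\nu_{d_+}$ be the zeros of the polynomial $\cC_+$, ordered by increasing modulus, so that $0<|\nu_k|\le1/R$. Put $v(z)=\sum_{t\le n}V_tz^{t-1}$ and $m=\lfloor n/(4N)\rfloor$.

\emph{Step 1.} We show that, for $0<|\nu|\le1/R$,
\begin{equation}\label{Anti}
\dP\big(|v(\nu)|\le|\nu|^m/4\big)\le1/n .
\end{equation}
Let $\bar V$ be the difference of two independent copies of $V$, and $\bar v$ the associated polynomial. By the inequalities of Paley-Zygmund and Chebyshev, $\dP(1\le|\bar V_t|\le C_0)\ge c_0$. Choose $\ell=\lceil C_1\log n\rceil$ so that $(1-c_0/2)^\ell\le n^{-2}$, and let $g=\lfloor m/\ell\rfloor$. Then $g\ge n/(16N\ell)$, so $|\nu|^g\le\exp(-K\log n/(16\ell))$. We fix $K$ so that this is at most $1/(4C_0)$.

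Let $\mathcal I$ be the set of $k\in\{0,g,\dots,(\ell-1)g\}$ such that $1\le|\bar V_{k+1}|\le C_0$. Condition on all the moduli $|\bar V_t|$ and on the signs not indexed by $\mathcal I$. Two choices of the remaining signs that first differ at $k$ give values of $\bar v(\nu)$ at distance at least
\[
2|\nu|^k\Big(1-C_0\sum_{l\ge1}(4C_0)^{-l}\Big)\ge\frac43|\nu|^k>|\nu|^m .
\]
At most one choice therefore gives $|\bar v(\nu)|\le|\nu|^m/2$. This event has probability at most $\dE[2^{-|\mathcal I|}]\le(1-c_0/2)^\ell\le n^{-2}$, and at least the square of the probability in \eqref{Anti}. This proves \eqref{Anti}. From now on we work on
\[
\cE_1=\big\{\|V\|^2\le2n\ \text{ and }\ |v(\nu_k)|\ge|\nu_k|^m/4\text{ for all }k\big\},
\]
which has probability at least $1-CN/n$. On it, $\|v\|_1\le2n$.

\emph{Step 2.} Let $\cD(z)=\prod_{|\mu_i|\le1}(1-\mu_iz)\prod_{|\mu_i|>1}(z-1/\mu_i)$. This is a real multiple of $\cC$ with $\|\cD\|_1\le2^N$. After rescaling $\cP$, we have $\cD(L)w=L^a\cP(L)V$. With $w(z)=\sum_tw_tz^{t-1}$, this means
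\begin{equation}\label{Poly}
z^a\cP v=\cD w+z^n\cS,\qquad\deg\cS<N,\qquad\|\cS\|_1\le2n\|\cP\|_1+2^N\sqrt n\,\|w\| .
\end{equation}
Consider the divided differences $c_k=\cP[\nu_1,\dots,\nu_k]$, repeated nodes being allowed. Since $\cC_+$ divides $\cD$, Leibniz's rule gives
\[
\sum_{i\le k}c_i\,v[\nu_i,\dots,\nu_k]=(z^{n-a}\cS)[\nu_1,\dots,\nu_k].
\]
A divided difference of order $j$ of $z^l$, at nodes of modulus at most $x$, is bounded by $\binom ljx^{l-j}$. Hence
\[
|c_k|\le4|\nu_k|^{-m}\Big((2n)^{k-1}|\nu_k|^{n-N}\|\cS\|_1+\sum_{i<k}2n^{k-i+1}|c_i|\Big).
\]
As $|\nu_i|\le|\nu_k|<1$ for $i<k$, $n-N-km\ge n/2$ and $n\ge20$, an induction on $k$ yields
\[
|c_k|\le n^{3k}|\nu_k|^{n-N-km}\|\cS\|_1\le n^{3N-KN/2}\|\cS\|_1 .
\]
By Newton's formula, the remainder of $\cP$ modulo $\cC_+$ is $\cR=\sum_kc_k\prod_{i<k}(z-\nu_i)$, so that
\begin{equation}\label{Rem}
\|\cR\|_1\le n^{4N-KN/2}\|\cS\|_1 .
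\end{equation}

\emph{Step 3.} Let $\cE_2$ be the event that the Gram matrix of $V,LV,\dots,L^NV$ is at least $(n/2)I$. As in \eqref{Gram}, $\dP(\cE_2)\ge1-CN^2/n$. On $\cE_2$ we have $\|\cP\|_1\le\|L^a\cP(L)V\|=\|\cD(L)w\|$, whence
\begin{equation}\label{Coef}
\|\cP\|_1\le2^N\|w\| .
\end{equation}
Euclidean division gives
\[
w=(\cC_-\cC_0)(L)^{-1}L^a\cQ(L)V+\cD(L)^{-1}x,\qquad x=L^a\cR(L)V,
\]
with $\deg\cQ\le\deg\cP-d_+$. Invert the factors of $\cD$ one at a time, using \eqref{Back} for those with $|\mu_i|>1$, and take the real part. We obtain $u$ such that $\|u\|\le n^N\|x\|$ and $(\cD(L)u)_t=x_t$ for $t>\deg\cC$. Then $e=\cD(L)^{-1}x-u$ lies in $E_0$. Finally \eqref{Poly}, \eqref{Rem} and \eqref{Coef} give $\|u\|\le n^{7N-KN/2}\|w\|\le\|w\|/n$.
\end{proof}

We return to the proposition, on the event of Lemma \ref{LemExpl}. Taking $a=1$, every unit vector of $H_1$ is within $1/n$ of $H=E_0+\Lambda_0H_-$. Thus $\|\Pi_1V\|\le2\|\Pi_HV\|+\|V\|/n$, and Lemma \ref{LemLW} gives the first bound.

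For the second one, fix $j<q$ and a unit vector $w\in H_2$. Then
\[
\langle W_j,w\rangle=\langle V,\varphi(F)L^jw\rangle,\qquad\|\varphi(F)L^j\|\le1 .
\]
Put $\cG=\cC_-\cC_0$, $N_0=N-d_+$ and $\cG^\#(z)=z^{N_0}\cG(1/z)$. Lemma \ref{LemExpl} with $a=0$ gives $w=w_0+e+u$, where $\cG(L)w_0=\cQ(L)V$ and $\deg\cQ\le N_0-q$. For $t\le n-N_0$,
\[
\big(\cG^\#(F)L^jw_0\big)_t=\big(\cG(L)L^jw_0\big)_{t+N_0}=\sum_i\cQ_i\,V_{t+N_0-j-i},
\]
and $1\le N_0-j-i\le N$ in this sum. Only future values of the noise appear: $\cG^\#(F)L^jw_0$ is a combination of $FV,\dots,F^NV$ and of the last $N$ vectors of the canonical basis.

Let $\wt\cC_0$ be obtained from $\cC_0$ by replacing $1-\mu z$ with $z-\mu$ whenever $|\mu|\ge1$. Then $\varphi=\cG^\#/(\cC_-\wt\cC_0)$. After cancellation of the factors with $|\mu|=1$, $\cC_0/\wt\cC_0$ is a Blaschke product up to sign. It follows that $\wt\Lambda=\|\cC_0\|_\infty\,\wt\cC_0(F)^{-1}$ has singular values at least $1$ and at most those of $\Lambda_0$. We have shown that $\varphi(F)L^j(w_0+e)$ belongs to
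\[
H^{(j)}=E^{(j)}+\wt\Lambda\,\{\cC_-(F)^{-1}F\cP(F)V:\ \deg\cP<N\},
\]
where $E^{(j)}$ is a deterministic space of dimension at most $2N$. Hence $\|\Pi_2W_j\|\le2\|\Pi_{H^{(j)}}V\|+\|V\|/n$. Reversing the order of the coordinates exchanges $F$ and $L$ and preserves the assumptions on $V$, so Lemma \ref{LemLW} applies to $H^{(j)}$. The intersection $\cE$ of the $q+2$ events used has probability at least $1-CqN^2/n\ge1-C\delta^2$. \hfill$\Box$

\bigskip

\noindent\textbf{Proof of Proposition \ref{PropExp}.} By \eqref{Var}, $W_j'V$ has mean $(n-j)b_j$ and variance at most $Cn$. By Proposition \ref{PropProj} and Markov's inequality, with probability at least $1-C/M$,
\begin{equation}\label{Good1}
\begin{gathered}
\big|\|V\|^2-n\big|\le\sqrt{Mn},\qquad\|\Pi_1V\|^2\le MD,\\
\|\Pi_2W\|_F^2\le MqD,\qquad\|W'V-nb\|^2\le Mqn .
\end{gathered}
\end{equation}
Let $Q=\|(\Pi_1-\Pi_0)Y\|^2$. Since $Y-V\in H_1$,
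\begin{equation}\label{Res}
\wt Z=(I-\Pi_1)V+(\Pi_1-\Pi_0)Y,\qquad \wt T_n=\frac{nQ}{\|V\|^2-\|\Pi_1V\|^2+Q}.
\end{equation}

\emph{Distant alternatives.} Suppose that \eqref{Good1} holds and $\wt T_n\le Mq$. Then $Q\le4Mq$, so $\|\wt Z-V\|\le3\sqrt{MD}$ and $\|\wt Z\|\le2\sqrt n$. As $\wt Z\in H_2$ and $\|W\|_F\le\sqrt q\,\|V\|$,
\[
n\|b\|\le\|W'V-nb\|+\|\Pi_2W\|_F\|\wt Z\|+\|W\|_F\|\wt Z-V\|\le C\sqrt{MqDn}.
\]
That is, $\lambda\le C_2MqD$, where we take $C_2\ge16$. This proves (i) for $\lambda>C_2MqD$.

\emph{Other parameters.} Assume now that $\lambda\le C_2MqD$. Then $q\|b\|^2\le C_2M\delta^2\le1/2$. By Lemma \ref{LemAlg}, the columns $U_j$ of $U$ lie in $H_1$ and $\cA^\circ(L)Y=V+U\gamma$, whence
\begin{equation}\label{Signal}
\wt Z=(I-\Pi_0)(V+U\gamma).
\end{equation}
The covariance matrix of $\xi$ is $\Sigma=\dE[U'U]/n$, and
\[
(\Gamma-\Sigma)_{ij}=\sum_{k\ge1}\min(k/n,1)\,b_{i+k}b_{j+k}
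\]
defines a positive semidefinite matrix of trace at most $qN/n$. Therefore
\begin{equation}\label{Cov}
\Sigma\preceq I_q,\qquad\|\Sigma-I_q\|_F\le q(N+\lambda)/n .
\end{equation}
The coordinate $t$ of $W_j-U_j$ is centered, with variance at most $\|b\|^2$ if $t\le n-j$ and at most $1$ otherwise. Using also \eqref{Var} and $\|f_j\|_\infty\le2$, we may assume, at the cost of a probability $C/M$, that
\[
\|\xi\|^2\le Mq,\qquad\|W-U\|_F^2\le Mq(\lambda+q),\qquad\|U'U-n\Sigma\|_F\le q\sqrt{Mn}.
\]
As $H_0\subset H_2$, it follows that $\|\Pi_0U\|_F^2\le4Mq(D+\lambda)$ and $\|G-I_q\|\le C\eta$, where
\[
\eta=q\sqrt{M/n}+Mq(D+\lambda)/n\le C\big(\sqrt M\delta+M^2\delta^2\big)\le C\delta^{7/8}.
\]
So $(I-\Pi_0)U$ has rank $q$. Its columns lie in the orthogonal complement of $H_0$ in $H_1$, whose dimension is at most $q$, and thus form a basis of it. With \eqref{Signal}, this gives
\[
\sqrt Q=\Big\|G^{-1/2}\frac{U'\wt Z}{\sqrt n}\Big\|,\qquad\frac{U'\wt Z}{\sqrt n}=\xi-\frac{U'\Pi_0V}{\sqrt n}+\sqrt n\,G\gamma .
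\]
Here $\|\gamma+b\|\le2q\|b\|^3\le2\eta\|b\|$ and $\|U'\Pi_0V\|\le\|\Pi_0U\|\,\|\Pi_1V\|$. Hence $\|U'\wt Z/\sqrt n-\zeta\|$ and $|\sqrt Q-\|\zeta\||$ are at most $C\omega$, where
\[
\omega=M\delta\sqrt{1+\lambda/D}+\eta\big(\sqrt{Mq}+\sqrt\lambda\big).
\]
In particular $Q\le C(Mq+\lambda)\le C\eta n$. Then \eqref{Res} yields $|\wt T_n-Q|\le C\eta Q$, and so
\[
\big|\wt T_n^{1/2}-\|\zeta\|\big|\le C\omega,\qquad\|\wt Z-V\|^2+\|\Pi_0U\|^2\le C\eta n .
\]
If $\lambda>16Mq$, then $\|\zeta\|\ge3\sqrt\lambda/4$ and $\omega\le2(M\delta+\eta)\sqrt\lambda$. For $\delta\le c$, we get $\wt T_n\ge\lambda/4>Mq$, which completes (i). If $\lambda\le16Mq$, then
\[
\omega\le C\big(M^{3/2}\delta+Mq^{3/2}n^{-1/2}+M^{5/2}q^{3/2}D/n\big)\le CM^{3/2}\delta\le C/M
\]
and $\sqrt\eta\le C/M$, which proves (ii). \hfill$\Box$

\bigskip

\noindent\textbf{Proof of Proposition \ref{PropGauss}.} We have $\xi_j=\frac12V'A_jV$, where $A_j=(f_j(L)+f_j(F))/\sqrt n$ is symmetric, has zero diagonal and has norm at most $4/\sqrt n$. Replace the $V_t$ one at a time by independent standard Gaussian variables. At step $t$, $\xi$ is an affine function of $V_t$. Its slope $((A_jV)_t)_j$ is independent of $V_t$, and each coordinate of the slope has fourth moment at most $C/n^2$. The first two moments of the exchanged variables agree, so Taylor's formula bounds the total change of $\dE[h(\xi)]$ by $Cc_hn(q/n)^{3/2}\le Cc_h\delta$.

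Let now $V$ be Gaussian, and $\Theta_{ij}=\frac12V'A_iA_jV$. Since $\tr A_j=0$, integration by parts gives $\dE[\xi_jg(\xi)]=\sum_i\dE[\Theta_{ij}\,\partial_ig(\xi)]$ for smooth $g$ with bounded gradient. Hence, with $\cN$ independent of $V$,
\[
\dE[h(\xi)]-\dE[h(\cN)]=\frac12\int_0^1\dE\tr\big[(\Theta-I_q)\,\nabla^2h(\sqrt x\,\xi+\sqrt{1-x}\,\cN)\big]\,\mathrm dx .
\]
We have $\dE[\Theta]=\Sigma$, and $\dV(\Theta_{ij})\le C/n$ by \eqref{Var}. With \eqref{Cov}, the right side is bounded in modulus by
\[
Cc_h\sqrt q\,\big(q/\sqrt n+q(N+\lambda)/n\big)\le Cc_h(\delta+M\delta^2)\le Cc_h\delta .
\]
This is the announced bound. \hfill$\Box$

\bigskip

\noindent\textbf{Proof of Theorem \ref{ThmRho}.} The entries of $\sH$ are bounded by $1$. They tend to zero above the antidiagonal and equal $b_q$ on it, so $|\det\sH|=|b_q|^q+o(1)$ and $\sH^{-1}$ is eventually bounded. For large $n$ we have $\lambda\le16Mq$, so Propositions \ref{PropExp}(ii) and \ref{PropGauss} apply. In particular $\xi\liml\cN(0,I_q)$ and $\zeta=O_P(1)$.

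Suppose first that $S=J=0$. With probability tending to one, $X$ has full rank (on the event $\cE_2$ of Lemma \ref{LemExpl}) and $\wh Z=\wt Z$. Put $\Psi=(LV,\dots,L^qV)$. Then $\|\wh\Psi-\Psi\|=o_P(\sqrt n)$, and \eqref{Var} gives $\Psi'\Psi/n=I_q+o_P(1)$ and $U'\Psi/n=\sH+o_P(1)$. Hence $U'(I-\Pi_0)\wh\Psi/n=\sH+o_P(1)$. The columns of $\wh\Psi$ lie in $H_1$, so
\[
(I-\Pi_0)\wh\Psi=(I-\Pi_0)U\,G^{-1}\,\frac{U'(I-\Pi_0)\wh\Psi}{n}=(I-\Pi_0)U\big(\sH+o_P(1)\big).
\]
It follows that $\wh\Psi'\wh Z/\sqrt n=\sH\zeta+o_P(1)$ and $\wh\Psi'(I-\Pi_0)\wh\Psi/n=\sH^2+o_P(1)$. Therefore
\begin{equation}\label{RhoExp}
\sqrt n\,\wh\rho_n=\sH\zeta+o_P(1),\qquad\Psi'\Pi_0\Psi/n=I_q-\sH^2+o_P(1),
\end{equation}
and the first relation proves the theorem.

Suppose now that $p$, $S$, $J$ are fixed and $(\theta,\rho)$ is bounded. On $\cE_2$, for $\deg\cP\le p$,
\[
\sqrt{n/2}\,\|\cP\|_2\le\|\cP(L)V\|\le\|\cC\|_1\|\cP(L)Y\| .
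\]
So $(X'X)^{-1}$ and $(X_+'X_+)^{-1}$ are $O_P(1/n)$. Since $\|\wt Z\|=O_P(\sqrt n)$, the same inequality shows that $\wt\theta=(X'X)^{-1}X'Y$ is $O_P(1)$. Hence $\wh Z-\wt Z=X(X'X+S)^{-1}S\wt\theta$ has norm $O_P(n^{-1/2})$, and \eqref{RhoExp} is unaffected. \hfill$\Box$

\bigskip

\noindent\textbf{Proof of Proposition \ref{PropOmega}.} The matrix $\Sigma_\rho^0$ is invertible by \eqref{Det}. The stationary variables $Y_t$ are linearly independent in $L^2$, because their spectral density is positive. The same is then true of the $Z^*_t$, and $\Xi_q$ is invertible.

By the Durbin-Levinson recursion, $Z^*_t$ is a combination of $Y_t,\dots,Y_{t-r}$ in which $Y_{t-r}$ has a nonzero coefficient. Therefore
\[
\spn(Y_{t-1},\dots,Y_{t-r},Z^*_{t-1},\dots,Z^*_{t-q})=\spn(Y_{t-1},\dots,Y_{t-r-q}).
\]
Now $Z_t^*$ is orthogonal to $Y_{t-1},\dots,Y_{t-r}$. So $\rho^*=0$ if and only if it is orthogonal to this whole space. This means that the best predictors of orders $r$ and $r+q$ coincide, that is $\pi_{r+1}=\dots=\pi_{r+q}=0$. \hfill$\Box$

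\bigskip

\noindent\textbf{Proof of Theorem \ref{ThmMain}.} We may assume that $\delta\le c$. Suppose first that $\lambda>16Mq$. The bound is trivial for $z>Mq$. For $z\le Mq$, Proposition \ref{PropExp}(i) gives $\dP(\wt T_n\le z)\le C/M$, while
\[
\dP(\chi_q^2(\lambda)\le z)\le\dP\big(\|\cN\|\ge3\sqrt{Mq}\big)\le1/(9M).
\]

Suppose now that $\lambda\le16Mq$, which covers $\cH_0$. The law of $\|\cN-\sqrt n\,b\|$ is a Poisson mixture of central chi laws. By Stirling's formula, its density is thus bounded by an absolute constant. Let $h_0$ be a smooth nonincreasing function, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. For $y\ge0$, the function
\[
h(x)=h_0\big(M(\|x-\sqrt n\,b\|-y)\big)
\]
lies between the indicators of the balls of center $\sqrt n\,b$ and radii $y$ and $y+1/M$. Its derivatives vanish where $\|x-\sqrt n\,b\|<1/(2M)$, so those of orders $1$ to $3$ have operator norms at most $CM^3$ in any dimension. Proposition \ref{PropGauss} yields
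\[
\sup_{y}\big|\dP(\|\zeta\|\le y)-\dP(\|\cN-\sqrt n\,b\|\le y)\big|\le C(M^3\delta+1/M)\le C/M .
\]
By Proposition \ref{PropExp}(ii) and the bound on the density, the same holds with $\wt T_n^{1/2}$ in place of $\|\zeta\|$. Since $1/M=\delta^{1/4}$, both assertions follow. \hfill$\Box$

\bigskip

\noindent\textbf{Proof of Theorem \ref{ThmProia}.} Extend each sample by one observation, keeping the parameters. As $|\psi_n|\le\kappa$, the new value of $\kappa$ is at most $2\kappa^2$, and the sequence stays regular. Up to a first row of zeros, the matrices $X$ and $\Psi$ of the extended sample are $X_+$ and $(V,\dots,L^{q-1}V)$. We have $\|\wh Z-V\|=o_P(\sqrt n)$, and $(X_+'X_+)^{-1}=O_P(1/n)$ when $S\ne0$. So the second relation in \eqref{RhoExp}, applied to the extended sample, gives
\[
I_q-\wh P_nS_n^{-1}\wh P_n'/\|\wh Z\|^2=\sH^2+o_P(1).
\]
With the first relation, $\wh T_n=\|\zeta\|^2+o_P(1)=\wt T_n+o_P(1)$. We conclude by Theorem \ref{ThmMain}, since the distribution functions of $\chi_q^2(\lambda)$ are tight and equicontinuous for bounded $\lambda$. \hfill$\Box$

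\bigskip

\noindent\textbf{Proof of Proposition \ref{PropSharp}.} Here $\varphi(z)=z^q$ and $U=(L^qV,\dots,LV)$. The vector $\xi$ does not depend on $p$, so Proposition \ref{PropGauss} with $p=1$ shows that $\xi\liml\cN(0,I_q)$.

Since $N\log n/n\to0$, we may run the proof of Lemma \ref{LemExpl} with $\cC_+=\cC$, $a=1$ and $\deg\cP<p$. Then $\cR=\cP$, so \eqref{Poly} and \eqref{Rem} already imply \eqref{Coef}, and $\cE_2$ is not needed. Thus, on $\cE_1$, whose probability tends to one, $H_0$ has dimension $p$ by \eqref{Coef}, and its unit vectors are within $1/n$ of $E_0$. As $\dim E_0=p$, this gives $\|\Pi_0-\Pi_{E_0}\|\le1/n$.

The space $E_0$ consists of the vectors $x_t=g(t)2^t$, where $g$ is a polynomial of degree less than $p$. Extend them to $t\le0$ by the same formula. The two-sided shift $(x_t)\mapsto(x_{t-k})$ then maps $E_0$ into itself, with trace $p2^{-k}$. Lagrange interpolation of $g$ at $n-p+1,\dots,n$ gives $|x_t|\le p(4n)^p2^{-n}\|x\|$ for $-q\le t\le0$. So, for $k\le q$, this shift is exponentially close to $L^k$ on $E_0$, and $\tr(\Pi_{E_0}L^k)=p2^{-k}+o(1)$. By \eqref{Var}, $V'\Pi_{E_0}L^kV$ has variance at most $Cp$. Hence
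\[
V'\Pi_0L^kV/\sqrt n\longrightarrow\beta2^{-k}\quad\text{in probability}.
\]
Moreover $\dE\|\Pi_{E_0}L^kV\|^2\le p=o(n)$ for $0\le k\le q$, so $G\to I_q$ and $\|\wt Z\|^2/n\to1$ in probability. The columns of $U$ lie in $H_1$ and $\wt Z=(I-\Pi_0)V$. As in the proof of Proposition \ref{PropExp}, we obtain
\[
\wt T_n=\big\|\xi-\beta\,(2^{-q},\dots,2^{-1})'\big\|^2+o_P(1),
\]
which gives the announced limit. \hfill$\Box$

\bigskip

\noindent\textbf{Proof of Proposition \ref{PropLower}.} Let $\dP^\circ$ be the law of $Y$ in the null model with polynomial $\cA^\circ$, and let $h=\cA^\circ/\cC=1+\sum\gamma_jf_j$. We have $\|h-1\|_\infty\le4\sqrt q\,\|b\|\le1/2$. In both models the map from $V$ to $Y$ has determinant one. The Kullback-Leibler divergence is therefore
\begin{align*}
\mathrm{KL}(\dP^\circ\,\|\,\dP)&=\tfrac12\,\dE\big[\|h(L)^{-1}V\|^2-\|V\|^2\big]\le\tfrac n2\,\|1/h-1\|_2^2\\
&\le2n\|h-1\|_2^2=2n\,b'\Gamma^{-1}b\le4\lambda .
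\end{align*}
Let $x$ be the acceptance probability under $\dP$. Under $\dP^\circ$ it is at least $1-\alpha$, so the data processing inequality gives $(1-\alpha)\log(1/x)-\log2\le4\lambda$. \hfill$\Box$

\bigskip

\noindent\textbf{Proof of Proposition \ref{PropBlind}.} Here $\cC(z)=1-\beta^3z^3$ and $b=(-\beta^3,0)'$. The series interlaces three independent stable AR(1) processes. So $y=\|Y\|^2$ is of exact order $n$, and $r_k=\langle Y,L^kY\rangle/y=O_P(n^{-1/2})$ for $k=1,2$. Then $\wh\theta_n=r_1+O_P(n^{-3/2})$, $\langle\wh Z,L^2\wh Z\rangle=O_P(\sqrt n)$ and
\[
\langle\wh Z,L\wh Z\rangle=S\wh\theta_n-\wh\theta_n\langle\wh Z,L^2Y\rangle=O_P(1).
\]
The two coordinates of $\wh\rho_n$ are thus $O_P(n^{-1})$ and $O_P(n^{-1/2})$. Moreover $\langle\wh Z,Y\rangle/y$ and $\|\wh Z\|^2/y$ both equal $1-r_1^2+O_P(n^{-2})$, and $\langle L\wh Z,Y\rangle/y=r_1+O_P(n^{-1})$. The vector $x=\wh P_n/(\|\wh Z\|\sqrt{y+S})$ therefore satisfies
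\[
1-\|x\|^2=S/y+O_P(n^{-3/2}),\qquad x'\wh\rho_n=O_P(n^{-1}).
\]
It follows that $\wh T_n=n\|\wh\rho_n\|^2+n(x'\wh\rho_n)^2/(1-\|x\|^2)=O_P(1)$. \hfill$\Box$

\end{document}
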